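# An Inverse-Square Law for Online Top-K Selection from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowd compares items in pairs until money or time runs out, and then $K$ of the $N$ items must be selected. We determine how much quality has to be lost. We assume that $K$ is proportional to $N$ and that the qualities are drawn independently from a regular density. Comparisons follow a smooth model, such as Bradley–Terry–Luce or Thurstone, with random errors and item-specific variances bounded above and below. After $t$ comparisons, with $N\ll t\ll N^2$, the least possible expected loss of total quality is $(1+o(1))\,C^*N^3/t^2$. We give a formula for $C^*$ in terms of the model and one universal number, a Bayes risk from Chernoff's sequential test.

We also give an online algorithm whose asymptotic constant tends to $C^*$ as its precision parameter grows, at every interruption time in this range. It knows neither the interruption time, the density, the comparison model, nor the variances. By contrast, a ranking built without knowing $K$ loses at least order $N^2/t$, on average over the cutoff.

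## KEYWORDS

Top-K selection, crowdsourcing, online algorithm, pairwise comparison, sequential testing.

## 1 INTRODUCTION

Admissions, hiring and contests all require choosing a good subset from many candidates. The work of comparing them may be cut short at any moment. What matters then is the total quality of the subset that can be returned.

There are two natural ways to proceed. One can maintain a global ranking and return a prefix of it, or one can concentrate the comparisons near the cutoff. Liang and de Alfaro [13] argued for the second way, and argued that it is compatible with useful partial results. Their algorithm, BetaTopK, compares undecided items with random undecided opponents. They measured its loss against the number of comparisons in simulations of a Thurstone model with unequal variances and crowd errors. This leaves the central question open: what is the best possible loss curve, and can one online algorithm follow it?

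Here we answer this question asymptotically, in a class of models that includes theirs when the variances are bounded away from zero. Under assumptions (A1)–(A3) of Section 3.1, for $N\ll t\ll N^2$, the optimal expected loss of total quality is

$$(1+o(1))\,C^*\frac{N^3}{t^2},\qquad C^*=\frac{4}{27}\cdot\frac{\big(\gamma\, f(\theta)\,\mathbb E[v^{2/3}]\big)^3}{g^4}. \tag{1}$$

Here $f(\theta)$ is the density of qualities at the cutoff, $v$ is the variance with which an item is perceived, $g$ is the slope of the comparison model at a tie, and $\gamma$ is a universal constant.

Our contributions, all under these assumptions, are as follows.

- We present an online algorithm, PriceTopK, whose only inputs are $N$, $K$ and a precision parameter $M$. Its asymptotic constant tends to $C^*$ as $M\to\infty$ (Theorem 3.7).
- We prove that no algorithm beats $C^*$, even if it knows $t$, the model and every variance (Theorem 4.3). Being able to offer partial results thus costs nothing to first order.
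- We show that global ranking has a worse exponent, on average over $K$. With equal variances, algorithms that rely on a few pivots incur at least four times the optimal loss. We also show that (1) fails for $t\gg N^2$ (Theorem 4.4).

## 2 RELATED WORK

Much of the theory of selection from comparisons concerns the probability of recovering the top-$K$ set. Examples are the counting method of Shah and Wainwright [17], active elimination by Borda scores [9], and the pivot-based algorithms of Ren et al. [15]. Goldberger and Rudi [8] obtain the exact asymptotic sample complexity in latent-utility models, for a fixed itemset and an error probability tending to zero. In our regime the itemset grows, a growing number of items are misplaced, and the loss decays polynomially.

Loss of total quality has been studied for bandits, where items are sampled directly. Zhou et al. [19] give worst-case bounds. Chen et al. [3] give gap-dependent bounds, which for evenly spread arms have the exponent of (1) up to logarithmic factors. For a fixed number of arms, Komiyama et al. [12] determine the Bayesian simple regret up to a constant factor. Russo and Pacchiano [16] determine the order of the Bayesian fixed-confidence complexity. We know of no earlier result giving the leading constant in (1), or an online comparison algorithm approaching it.

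We build on several known ideas. The one-item problem of Section 3.2 is Chernoff's [4]; see [5] for numerical methods and [1] for the Wiener approximation of sequential tests. Pricing samples so that a problem splits into one stopping problem per item is used in [10, 18], where items are sampled directly against a known standard. Random undecided opponents come from [13]. Our preliminary stage adapts sequential halving [11] and the repetition schedules of [7]. Randomly shifted restarts are standard in online algorithms [6].

Comparisons raise a difficulty that direct samples do not. To reach (1), almost every comparison must be fully informative about both items, although neither has a known quality or variance. Our main new step is a pairing rule that achieves this, together with a matching way of dividing the cost of a comparison in the lower bound.

## 3 ONLINE TOP-K SELECTION ALGORITHM

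### 3.1 Definitions and Problem Settings

Each item $i$ of an itemset $I$, $|I|=N$, has a quality $r_i$ and a variance $v_i$. Let $r_{(k)}$ be the $k$-th largest quality, $\rho_i$ the rank of $i$, and $T_K$ the set of the best $K$ items. Put $x_i=r_i-r_{(K)}$. A set $U$ *misplaces* the items of $U\triangle T_K$. For $|U|=K$, the lost quality is

$$\mathrm{Reg}(U)=\sum_{i\in T_K}r_i-\sum_{i\in U}r_i=\sum_{i\text{ misplaced}}|x_i|.$$

Comparing $i$ with $j$ returns $Y_{ij}=1$ if $i$ wins and $-1$ otherwise. Given the items, answers are independent, with mean

$$\mu_{ij}=G\!\left(\frac{r_i-r_j}{\sqrt{v_i+v_j}}\right).$$

We make three assumptions.

- **(A1)** The qualities are i.i.d., with a bounded density $f$ and a finite fourth moment. Also $K/N\to\alpha\in(0,1)$, and $f$ is continuous and positive at the point $\theta$ with $\Pr(r>\theta)=\alpha$.
- **(A2)** The variances are i.i.d., independent of the qualities, and lie in a compact subset of $(0,\infty)$.
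- **(A3)** $G:\mathbb R\to(-1,1)$ is odd, nondecreasing and continuously differentiable, with $g=G'(0)>0$. The function $\varphi=\arcsin G$ satisfies $\varphi'\le g$, and $\varphi'(z)\to0$ as $|z|\to\infty$.

The Fisher information of an answer is $\varphi'^2$, so (A3) says that even matches are the most informative. It holds for the Bradley–Terry–Luce model [2], where $G(z)=\tanh(z/2)$ and $v\equiv1/2$. It holds for the Thurstone model $G=2\Phi-1$, by Pólya's inequality $(2\Phi(z)-1)^2\le1-e^{-2z^2/\pi}$ [14]. It is preserved if each answer is reversed with probability $1-q<1/2$, which multiplies $G$ by $2q-1$. In the simulation model of [13], $g^2=\frac2\pi(2q-1)^2$.

Expectations are over the items, the answers and the algorithm's coins. The selection loss of [13] is $\mathrm{Reg}(U)/\sum_{T_K}r_i$. For bounded nonnegative qualities the denominator is exponentially concentrated, so the optimal expected selection loss is asymptotic to $C^*(N/t)^2/\mathbb E[r;\,r>\theta]$.

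**Normalization.** Replace $r$ by $f(\theta)r$, $v$ by $(f(\theta)/g)^2v$, and $G(z)$ by $G(z/g)$. The answers are unchanged, and both $\mathrm{Reg}$ and $C^*$ are multiplied by $f(\theta)$. So we assume $f(\theta)=g=1$. Then $C^*=\frac4{27}\Gamma^3$, where $\Gamma=\gamma\,\mathbb E[v^{2/3}]$. The letters $c,C$ denote positive constants depending only on the model.

**Spacings.** Uniform order statistics $l$ ranks apart differ by a $\mathrm{Beta}(l,N+1-l)$ variable. This is within a factor $1\pm\delta$ of $l/N$, except with probability exponentially small in $l$. Applying the quantile function gives the following facts.

- **(S1)** For each $k$, we have $r_{(k)}-r_{(k+l)}\ge cl/N$, except with probability $Ce^{-cl}$.
- **(S2)** If $l\to\infty$ and $l=o(N)$, then $\max_{|k|\le l}|N(r_{(K)}-r_{(K+k)})-k|=o_P(l)$. Moreover, with probability tending to one, $\min(|x_i|,1)\le C(|\rho_i-K|+l)/N$ for all $i$.
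- **(S3)** The sum $D(l)=\sum_{|\rho_i-K|\le l}|x_i|$ satisfies $\mathbb E D(l)^2\le Cl^4/N^2$ for $l\ge1$.

The second part of (S2) is a union bound over dyadic rank distances. In (S3) with $l\le cN$, the relevant order statistics lie where $f\ge1/2$, except with probability $Ce^{-cN}$. That event, and the case $l>cN$, are handled by $D(l)\le C\sum_i|r_i|$ and the fourth moment.

### 3.2 Algorithm Foundations

Consider one item in isolation. We observe a Brownian motion $Z$ with unit variance and unknown drift $y$. A *rule* stops at a possibly randomized time $\tau$ and guesses the sign of $y$. Let $e(y)$ be its error probability. For a *price* $\ell>0$, define

$$V_H(\ell)=\inf_{\text{rules}}\int_{-H}^{H}\big(|y|\,e(y)+\ell\,\mathbb E_y\tau\big)\,dy,\qquad \gamma=\sup_HV_H(1).$$

We call the integral the *risk* of the rule. Stopping a rule at time $\Theta$ and guessing arbitrarily adds at most $\mathbb E_y\min(\tau,\Theta)/\Theta$ to $e(y)$. The truncated rule therefore has risk at most

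$$\Big(1+\frac{H}{\ell\Theta}\Big)\int_{-H}^H\big(|y|\,e(y)+\ell\,\mathbb E_y\min(\tau,\Theta)\big)\,dy. \tag{2}$$

**Lemma 3.1.** *We have $V_H(\ell)=\ell^{2/3}V_{H\ell^{-1/3}}(1)$ and $0<V_1(1)\le\gamma<\infty$. Hence $V_H(\ell)\uparrow\gamma\ell^{2/3}$ as $H\to\infty$.*

*Proof.* The identity is Brownian scaling. The Kullback–Leibler divergence between the stopped observations under $y$ and $-y$ is $2y^2\mathbb E_y\tau$. So for $y\in[1/2,1]$, the quantities $\mathbb E_y\tau$ and $e(y)+e(-y)$ cannot both be small. This gives $V_1(1)>0$.

For finiteness, inspect $Z$ at times $4^{-k}$ for $k=k_0,\dots,0$. Stop when $|2^kZ_{4^{-k}}|\ge k$, and guess the sign of $Z$. Then $e(y)\le\sum_k\exp(-k^2/2-4^{-k}y^2/2)$, so $\int_{\mathbb R}|y|e(y)\,dy$ is bounded independently of $k_0$. The probability of continuing past inspection $k$ has integral at most $2k2^k$ over $y$. Hence $\int_{-H}^H\mathbb E_y\tau\,dy\le2H4^{-k_0}+\sum_k8k2^{-k}$. Let $k_0\to\infty$. ∎

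For a large integer $M$, fix

$$L=\lceil\log M\rceil,\qquad H=2M,\qquad h=M^{-2},\qquad J=M^4.$$

We write $\eta_M$ for any quantity, depending only on $M$ and the model, that tends to zero as $M\to\infty$.

Let $\pi_\ell$ minimize the risk among rules that stop at one of the times $h,2h,\dots,Jh$. It is computed by backward induction on the state $(k,Z_{kh})$, with a uniform prior on $[-H,H]$ and ties resolved by stopping. It is symmetric and guesses the sign of $Z$. For this rule, put

$$\mathrm{Err}(\ell)=\int_{-H}^H|y|e\,dy,\quad \mathrm{Dur}(\ell)=\int_{-H}^H\mathbb E_y\tau\,dy,\quad \mathrm{Tail}(\ell)=\int_{M/2<|y|\le H}|y|e\,dy.$$

**Lemma 3.2.**

*(a) If $\pi_\ell$ continues in a state, so does $\pi_{\ell'}$ for $\ell'\le\ell$. For each $\ell$, the stopping time and guess are continuous in (price, path) at almost every path $(Z_h,\dots,Z_{Jh})$.*

*(b) Uniformly for $\ell\in[L^{-2},L^5]$,*

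$$\mathrm{Err}(\ell)=(\tfrac13\pm\eta_M)\gamma\ell^{2/3},\quad \mathrm{Dur}(\ell)=(\tfrac23\pm\eta_M)\gamma\ell^{-1/3},\quad \mathrm{Tail}(\ell)\le\eta_M\ell^{2/3}.$$

*Proof.* (a) For $1\le k<J$, the rule continues when the posterior cost $c_k(z;\ell)$ of continuing is less than the posterior cost $s_k(z)$ of stopping. The function $c_k$ is nondecreasing and Lipschitz in $\ell$, and it is at least $\ell h$. It is analytic in $z$, being a Gaussian convolution divided by the analytic normalizing constant of the posterior. The function $s_k$ is analytic on each open half-line and vanishes at infinity. So $c_k=s_k$ at only countably many $z$, and both claims follow.

(b) Truncate a nearly optimal rule at $\Theta=Jh$ and round its stopping time up to the grid. By (2),

$$\mathrm{Err}+\ell\,\mathrm{Dur}\le\Big(1+\frac2{\ell M}\Big)V_H(\ell)+2H\ell h\le(1+\eta_M)\gamma\ell^{2/3}.$$

For each fixed $\kappa>0$, we also have $\mathrm{Err}+\kappa\ell\,\mathrm{Dur}\ge V_H(\kappa\ell)\ge(1-\eta_M)\gamma(\kappa\ell)^{2/3}$. Subtracting, and letting $\kappa\to1$ from both sides, gives the estimate for $\mathrm{Dur}$. The estimate for $\mathrm{Err}$ follows. Finally, $\mathrm{Tail}\le\mathrm{Err}+\ell\,\mathrm{Dur}-V_{M/2}(\ell)$. ∎

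The algorithm runs such a test on every item near the cutoff. A close comparison of $i$ and $j$ gives information $1/(v_i+v_j)$ about each. If every item $i$ challenges random opponents at a rate proportional to $v_i$, then $i$ and $j$ meet at a rate proportional to $v_i+v_j$. Every pair thus produces the same information, and a unit of information costs item $i$ exactly $v_i$ comparisons. Item $i$ should therefore use the price $\lambda v_i$, for a common $\lambda$. Lowering $\lambda$ only extends the tests, so earlier work is not wasted.

### 3.3 The PriceTopK Algorithm

We first describe a *run* with horizon $B$, meant to be interrupted between times $B/L$ and $B$. Its notation is:

- $\varepsilon=N/B$: the scale of the quality gaps to be resolved.
- $m=\lceil MN\varepsilon\rceil$: half the size of the pool of undecided items.
- $\omega=\lceil\log\min(1/\varepsilon,N\varepsilon)\rceil$: a slowly growing parameter.
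- A *match* of length $n$: the majority of $n$ comparisons of one pair. Ties and self-comparisons are decided by a coin.

If a step is undefined because $B$ is too small or too large, the run returns an arbitrary set.

**Algorithm 1: Trim$(K)$.** Let $m_u=2^um$, and let $s$ be the largest integer with $m_s\le\min(K,N-K)/2$. Initially the pool $S$ is $I$. For $u=s,s-1,\dots,0$:

1. Each item of $S$ plays $L^2(u+1)$ matches, of length $\lceil L(N/m_u)^2\rceil$, against uniformly random members of $S$. Its *score* is the fraction of these matches that it loses.
2. List the accepted items, then $S$ by increasing score, then the rejected items. Accept the first $K-m_u$ items, keep the next $2m_u$ as $S$, and reject the rest.

Return the accepted set $A$ and the pool $S$.

**Algorithm 2: Calibrate.**

1. Draw $\omega$ random candidates from $S$. Each plays $\omega$ matches of length $\lceil\omega/\varepsilon^2\rceil$ against random members of $S$. The *pivot* $p$ is the candidate whose score is closest to $1/2$.
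2. Draw anchors $a$ and $b$ uniformly from the pools of Trim$(K+\omega m)$ and Trim$(K-\omega m)$.
3. Compare $a$ with $b$, and each $i\in S$ with both, $\lceil1/(\omega\varepsilon^2)\rceil$ times each. Let $\bar Y$ denote the average answers and let $d=\omega m/N$. Set the following value, clipped to $[1/L,L]$ and taken as $1$ if undefined:

$$\hat v_i=\frac{d^2}2\big(\bar Y_{ia}^{-2}+\bar Y_{ib}^{-2}-4\bar Y_{ab}^{-2}\big).$$

**Algorithm 3: One run of PriceTopK.** Call Trim$(K)$ and Calibrate. Give each $i\in S$ the state $(k_i,z_i)=(0,0)$. For each $\lambda=L^4(1-1/L)^j\ge1/L$, with $j=0,1,\dots$:

1. Call $i\in S$ *active* if $\pi_{\lambda\hat v_i}$ continues in its state. While the set $R$ of active items has size at least $M^{-10}m$, play a *round*:
   - Each $i\in R$ is compared with $n_i=\lceil h\hat v_i/\varepsilon^2\rceil$ independent uniform opponents in $R\setminus\{i\}$. An answer $Y_{ij}$ adds $\varepsilon Y_{ij}/\sqrt{\hat v_i+\hat v_j}$ to $z_i$ and subtracts the same amount from $z_j$.
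   - Compare $\lceil\omega/\varepsilon^2\rceil$ independent uniform items $j\in R$ with $p$. Let $\hat c$ be the average of $Y_{jp}\sqrt{\hat v_j+\hat v_p}/\varepsilon$.
   - For every $i\in R$, add $h\hat c$ to $z_i$ and increase $k_i$ by one.
2. *Checkpoint $\lambda$:* publish $A$ together with the $m$ pool items of largest $z_i$.

When interrupted, the run returns the last published set. Before the first checkpoint, it returns $A$ and any $m$ pool items.

**Theorem 3.3.** *Assume (A1)–(A3), $B/N\to\infty$ and $B/N^2\to0$. Let $U_t$ be the answer of the run after $t\in[B/L,B]$ comparisons. For all sufficiently large $M$,*

$$\limsup_{N\to\infty}\frac{t^2}{N^3}\,\mathbb E\,\mathrm{Reg}(U_t)\le C^*+\eta_M.$$

We prove one lemma for each stage. Throughout, $M$ is fixed and large, $N\to\infty$, and $o(\cdot)$ may depend on $M$. Thus $\varepsilon\to0$, $m,\omega\to\infty$, and $\omega m=o(N)$. A statement holds *w.h.p. on* an event if the probability that the event occurs and the statement fails tends to zero.

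**Lemma 3.4.** *Trim uses at most $CL^3B/M$ comparisons. There are a random set $X$ of exceptional items and an event $\mathcal E$, of probability at least $1-CM^{-10}-o(1)$, with these properties.*

1. *An item $i\notin X$ has $\rho_i\le K-0.9m$ if it is accepted, $\rho_i>K+0.9m$ if it is rejected, and $|\rho_i-K|\le1.1m$ if it is in $S$.*
2. *$\mathbb E\sum_{i\in X}|x_i|\le(CM^{-10}+o(1))\,m^2/N$.*
3. *On $\mathcal E$, we have $|X|\le2M^{-10}m$ and $\sum_{i\in S}(\rho_i-K)^2\le Cm^3$.*

*Proof.* At level $u$ we have $|S|\le Cm_u$. The cost is therefore at most $\sum_uCL^3(u+1)N^2/m_u\le CL^3B/M$.

Let $I_s=I$, and let $I_u=\{i:|\rho_i-K|\le3m_u\}$ for $u<s$. Let $Q_u$ be the event that any two items at least $m_u/400$ ranks apart, one of them in $I_u$, differ in quality by at least $cm_u/N$. By (S1), $\Pr(Q_u^c)\le Cm_ue^{-cm_u}$. On $Q_u$, a match between two such items is wrong with probability at most $e^{-cL}$.

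Call $i\in S\cap I_u$ *faulty* at level $u$ if $|S|$ times its score differs from its rank within $S$ by more than $m_u/100$. On $Q_u$, the corresponding difference for its expected score is at most $m_u/200$. By Hoeffding's inequality, given the items and the past, $i$ is then faulty with probability at most $2e^{-cL^2(u+1)}\le M^{-20(u+1)}$.

Call level $u$ *bad* if $Q_u$ fails or more than $M^{-10(u+1)}m_u$ items are faulty. Given items that satisfy $Q_u$, this has probability at most $CM^{-10(u+1)}$, by Markov's inequality. Put into $X$ all of $I_u$ for each bad level, and the faulty items of every other level. Let $\mathcal E$ be the event that no level is bad.

The probability bound for $\mathcal E$ follows by summing over $u$. Conditioning on the items and using (S3),

$$\mathbb E\sum_{i\in X}|x_i|\le C\sum_u\frac{m_u^2}N\Big(M^{-10(u+1)}+\Pr(Q_u^c)^{1/2}\Big),$$

which gives property 2.

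For property 1, we show by induction that it holds after level $u$, with $m_u$ in place of $m$, as long as no level has been bad. Call an item *clean* if it has not been faulty so far. At most $2M^{-10}m\le m_u/100$ items are not clean. By induction, the clean items entering level $u$ in the pool lie in $I_u$, and include all clean items with ranks in $(K-1.8m_u,K+1.8m_u]$.

Let $\beta=K\pm m_u$. Take clean items $i,j$ with $\rho_i>\beta+m_u/10$ and $\rho_j\le\beta+m_u/20$. Item $i$ was not accepted earlier, and $j$ was not rejected earlier. If both are in the pool, more than $m_u/50$ clean pool items lie between them, so $j$ has the lower score. In every case $j$ precedes $i$ in the list. There are at least $\beta$ such items $j$, so $i$ comes after position $\beta$. Symmetrically, a clean item of rank at most $\beta-m_u/10$ has position at most $\beta$. This completes the induction.

If $u$ is the first bad level, then every item outside $X$ lies outside $I_u$. It therefore left the pool earlier, with the required margin. So property 1 always holds. Property 3 follows from property 1 and the bound on the number of faulty items at each level. ∎

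Let $\tilde x_i$ be $x_i$ clipped to $[-1,1]$. By property 3 and (S2), w.h.p. on $\mathcal E$,

$$\sum_{i\in S}\tilde x_i^2\le Cm^3/N^2=O_M(m\varepsilon^2). \tag{3}$$

Let $\mathcal E^*$ be the event that $\mathcal E$ holds and that neither anchor is exceptional in its own call of Trim. By Lemma 3.4, $\Pr(\mathcal E^*)\ge1-CM^{-10}-o(1)$.

**Lemma 3.5.** *Apart from its calls of Trim, Calibrate uses $o(B)$ comparisons. For some $\delta_N\to0$, the following hold w.h.p. on $\mathcal E^*$.*

1. *$|\rho_p-K|\le CM^{-10}m$ and $|x_p|\le CM^{-9}\varepsilon$.*
2. *The pivot, and all but $\delta_Nm$ items of $S$, are* accurate: *they satisfy $|x_i|\le\sqrt\omega\,\varepsilon$ and $|\hat v_i-v_i|\le\delta_N$.*

*Proof.* The cost is $O(\omega^3/\varepsilon^2+m/(\omega\varepsilon^2))=o(B)$.

Fix $\delta\in(0,1)$. By (S2), a nonexceptional pool item differs in quality by at least $\delta\varepsilon/2$ from every item at least $\delta m$ ranks away. A match between them is wrong with probability $o(1)$. By Hoeffding's inequality and a union bound over candidates, $2m$ times each candidate's score is within $|X|+o_P(m)$ of its rank in $S$.

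Some candidate has rank $m+o_P(m)$ in $S$. So the rank of $p$ in $S$ is within $2|X|+o_P(m)$ of $m$. By property 1 of Lemma 3.4, for $|k|<0.9m$ the number of pool items of rank at most $K+k$ is within $|X|$ of $m+k$. Together with (S2), this proves the first claim.

By (S2), $x_a=-(1+o_P(1))d$ and $x_b=(1+o_P(1))d$, where $d\to0$. If $|x_i|\le\sqrt\omega\,\varepsilon$, then $x_i=o(d)$. Each average $\bar Y$ has standard deviation at most $\sqrt\omega\,\varepsilon=o(d)$. Since $G'(0)=1$, uniformly over such $i$,

$$\frac{d^2}{\bar Y_{ia}^2}=v_i+v_a+o_P(1),\quad \frac{d^2}{\bar Y_{ib}^2}=v_i+v_b+o_P(1),\quad \frac{4d^2}{\bar Y_{ab}^2}=v_a+v_b+o_P(1).$$

For large $M$ the clipping interval contains all the variances, so $\hat v_i=v_i+o_P(1)$. This applies to $p$, whose selection used different answers. By (3), only $o(m)$ pool items have $|x_i|>\sqrt\omega\,\varepsilon$. Markov's inequality gives the second claim. ∎

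Put $y_i=(x_i-x_p)/\varepsilon$ and $\mathcal W=\{i\in I:|y_i|\le H\}$. By (S2), w.h.p. on $\mathcal E^*$ the set $\mathcal W$ contains $S\setminus X$, and $S$ contains every $i\notin X$ with $|y_i|\le M/2$.

For the analysis, let the run finish its list of prices. Extend the successive values of each $z_i$ to a *path* of $J$ steps, using independent $\mathcal N(hy_i,h)$ increments. Items outside $S$ get an entirely artificial path, and $\hat v_i=v_i$.

**Lemma 3.6.** *In probability on $\mathcal E^*$, the measure $(N\varepsilon)^{-1}\sum_{i\in\mathcal W}\delta_{(y_i,\hat v_i,\mathrm{path}_i)}$ converges weakly. In the limit, $y$ has Lebesgue measure on $[-H,H]$, the variance is independent of $y$ and has the law of $v$, and the path is a walk with independent $\mathcal N(hy,h)$ steps.*

*Proof.* Condition on the items and on a calibration satisfying (3) and Lemma 3.5. Consider one round, conditionally on its past. The estimates below are uniform over the active set.

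We always have $|\mu_{ij}|\le C(|\tilde x_i|+|\tilde x_j|)$. For accurate $i,j$, we have $\sqrt{\hat v_i+\hat v_j}\,\mu_{ij}=(1+o(1))(x_i-x_j)$. Since $|R|\ge M^{-10}m$, only a vanishing fraction of $R$ is inaccurate. By (3) and Cauchy–Schwarz, those items contribute $o(\varepsilon)$ to the average below. Hence, for accurate $i\in\mathcal W$, including the pivot,

$$\frac1{|R|}\sum_{j\in R}\sqrt{\hat v_i+\hat v_j}\,\mu_{ij}=x_i-\bar x+o(\varepsilon),\qquad \bar x=\frac1{|R|}\sum_{j\in R}\tilde x_j. \tag{4}$$

The expected number of challenges between active items $i$ and $j$ is

$$\frac{n_i+n_j}{|R|-1}=(1+O_M(\varepsilon^2))\,\frac{h(\hat v_i+\hat v_j)}{\varepsilon^2(|R|-1)}.$$

So for accurate $i\in R\cap\mathcal W$, the challenges contribute to $z_i$ a sum of independent terms of size $O_M(\varepsilon)$. By (4), its mean is $h(x_i-\bar x)/\varepsilon+o(1)$. The second moments of the terms add up to $h+o(1)$, and their squared means add up to $O_M(\varepsilon^2+1/m)$. For two such items, the mixed second moments come only from their mutual comparisons, and add up to $O_M(1/m)$.

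The variance of $\hat c$ is $O_M(1/\omega)$. So (4), applied to $p$, gives $\hat c=(\bar x-x_p)/\varepsilon+o_P(1)$. The unknown mean $\bar x$ cancels. By Lindeberg's theorem, the centered increments $\xi=\Delta z_i-hy_i$ of any two such items are asymptotically independent $\mathcal N(0,h)$ variables.

There are at most $2mJ/(M^{-10}m)=2M^{14}$ rounds. Fix two items of $\mathcal W$, each accurate or outside $S$, and fix a real coefficient $\sigma$ for each of their $2J$ increments. Consider the product of $\exp(\sqrt{-1}\,\sigma\xi+\sigma^2h/2)$ over the increments generated so far. It is bounded. Each round multiplies it by a factor of conditional mean $1+o(1)$, and each artificial increment by a factor of mean one. Its final expectation thus tends to one. So the two centered paths converge to independent Gaussian walks, uniformly over the pair, however the active sets were chosen.

By (S2), (A2) and Lemma 3.5, the normalized empirical measure of $(y_i,\hat v_i)$ has the stated limit. The random shift $x_p/\varepsilon$ is harmless, since this convergence is uniform over bounded shifts. Chebyshev's inequality, applied to bounded Lipschitz test functions, completes the proof. ∎

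*Proof of Theorem 3.3.* Fix one of the finitely many prices $\lambda$. Let $\tau_i$ be the stopping time of $\pi_{\lambda\hat v_i}$ on the path of $i$. Say that $i$ *errs* if this rule does not guess the sign of $y_i$. By Lemmas 3.2(a) and 3.6, in probability on $\mathcal E^*$,

$$\frac1{N\varepsilon}\sum_{i\in\mathcal W}\hat v_i\tau_i\to\mathbb E[v\,\mathrm{Dur}(\lambda v)],\qquad \frac1{N\varepsilon}\sum_{i\in\mathcal W,\ i\text{ errs}}|y_i|\to\mathbb E\,\mathrm{Err}(\lambda v). \tag{5}$$

The analogous limit holds for $\mathrm{Tail}$. By symmetry, the numbers of erring items with $y_i\in(0,M/2]$ and with $y_i\in[-M/2,0)$ differ by $o_P(N\varepsilon)$.

*Cost.* The continuation regions are nested. So at checkpoint $\lambda$ every pool item has $k_ih\le\tau_i$, with equality if it is inactive. The challenges so far number at most

$$(1+o(1))\,\varepsilon^{-2}\Big(\sum_{i\in\mathcal W}\hat v_i\tau_i+|X|LJh\Big).$$

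The comparisons with the pivot number $o(B)$. Since $N\varepsilon/\varepsilon^2=B$, Lemma 3.2(b) shows that, w.h.p. on $\mathcal E^*$, checkpoint $\lambda$ is reached within

$$\big((\tfrac23+\eta_M)\Gamma\lambda^{-1/3}+CL^3/M\big)B \tag{6}$$

comparisons.

*Loss.* Let $U^\circ=A\cup\{i\in S:z_i>0\}$ at this checkpoint. Call an item *special* if it is exceptional, is still active, or has rank between $K$ and $\rho_p$ inclusive. There are at most $CM^{-10}m$ special items. Any other item is misplaced by $U^\circ$ exactly when it is in $S$ and errs.

The difference $|U^\circ|-K$ is the number of wrongly included items minus the number of wrongly excluded ones. The errors with $|y_i|\le M/2$ cancel, up to special items and $o_P(N\varepsilon)$. The remaining errors have $|y_i|>M/2$. Therefore

$$\big||U^\circ|-K\big|\le N\varepsilon\Big(\frac2M\,\mathbb E\,\mathrm{Tail}(\lambda v)+CM^{-9}+o_P(1)\Big).$$

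The published set differs from $U^\circ$ in exactly $\big||U^\circ|-K\big|$ pool items.

Let $\mathrm{Reg}'$ be the contribution of $S\setminus X$ to the regret. Each item of $S\setminus X$ has $|x_i|\le2M\varepsilon$ and $|x_i|\le\varepsilon|y_i|+|x_p|$. By (5) and Lemma 3.2(b), w.h.p. on $\mathcal E^*$,

$$\mathrm{Reg}'\le N\varepsilon^2\big(\mathbb E\,\mathrm{Err}(\lambda v)+4\,\mathbb E\,\mathrm{Tail}(\lambda v)+CM^{-8}\big)\le(\tfrac13+\eta_M)\,\Gamma\lambda^{2/3}N\varepsilon^2. \tag{7}$$

*Interruption.* Let $\lambda_t=(2\Gamma B/3t)^3$. It lies in $[c,CL^3]$, inside the range of prices. The prices have ratio $1-1/L$, and $CL^3B/M\le\eta_Mt$. So by (6), the last checkpoint reached by time $t$ has price at most $(1+\eta_M)\lambda_t$, w.h.p. on $\mathcal E^*$. Applying (7) to all prices at once gives

$$\mathrm{Reg}'\le(\tfrac13+\eta_M)\,\Gamma\Big(\frac{2\Gamma B}{3t}\Big)^2\frac{N^3}{B^2}\le(C^*+\eta_M)\frac{N^3}{t^2}.$$

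This bound fails with probability at most $CM^{-10}+o(1)$. The first call of Trim always ends before time $B/L$, so we always have $\mathrm{Reg}'\le D(1.1m)$. By (S3) and Cauchy–Schwarz, the failure event contributes at most $(CM^{-3}+o(1))N\varepsilon^2$ to the expectation.

By Lemma 3.4, the items of $X$ contribute at most $(CM^{-8}+o(1))N\varepsilon^2$, and items outside $S\cup X$ are never misplaced. Since $N\varepsilon^2\le N^3/t^2$, the theorem follows. ∎

### 3.4 Online PriceTopK Algorithm

We now remove the horizon. Draw $\zeta$ uniformly from $[0,1]$. Perform successive runs with horizons $B_j=L^{j+\zeta}$, $j=1,2,\dots$, spending exactly $B_j$ comparisons on run $j$. We ignore rounding, and pad a run that ends early. When interrupted, return the answer of the current run if it has made at least $B_j/L$ comparisons. Otherwise return the final answer of the previous run.

**Theorem 3.7.** *Assume (A1)–(A3). Let $U_t$ be the answer of online PriceTopK after $t$ comparisons. For all sufficiently large $M$, and every sequence with $t/N\to\infty$ and $t/N^2\to0$,*

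$$\limsup_{N\to\infty}\frac{t^2}{N^3}\,\mathbb E\,\mathrm{Reg}(U_t)\le C^*+\eta_M,$$

*where $\eta_M\to0$ as $M\to\infty$ and does not depend on the sequence.*

*Proof.* Let $j$ be the current run, and let $t'$ be the number of comparisons made by the run whose answer is returned. The earlier runs use at most $2B_{j-1}$ comparisons in total, so $t'\ge\max(t/3,\,t-2B_{j-1})$.

The probability that some horizon lies in $[t/\log L,\,t]$ is at most $\log\log L/\log L$. If none does, then $B_{j-1}<t/\log L$. Hence $\mathbb E(t/t')^2\le1+\eta_M$.

The horizon of the run used lies in $[t/3,Lt]$. Theorem 3.3 holds for all admissible sequences with the same $\eta_M$, so it applies uniformly in $\zeta$. Averaging over $\zeta$ gives the result. ∎

## 4 EVALUATION

Our evaluation is analytical. We compare PriceTopK first with all possible algorithms, and then with two common designs. In this section $H$ and $\varepsilon$ are free parameters.

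### 4.1 Loss Evaluation

We first show that comparisons of one item cannot do better than Brownian observations, however the opponents are chosen.

An *$\varepsilon$-experiment* observes finitely many signs and then guesses the sign of a parameter $y$. The $k$-th sign has mean $G(a_k+b_ky)$. Here $a_k\in\mathbb R$ and $b_k\in[c\varepsilon,C\varepsilon]$ are chosen using the past and independent coins. The *clock* of the experiment is $\tau=\sum_kb_k^2$.

**Lemma 4.1.** *Fix $H,\Theta>0$. As $\varepsilon\to0$, uniformly over $\varepsilon$-experiments and over $\ell$ in a compact subset of $(0,\infty)$,*

$$\int_{-H}^H\big(|y|e(y)+\ell\,\mathbb E_y\min(\tau,\Theta)\big)\,dy\ge\frac{V_H(\ell)}{1+H/(\ell\Theta)}-o(1).$$

*Proof.* By the argument for (2), it suffices to show that an experiment whose clock never exceeds $\Theta$ has risk at least $V_H(\ell)-o(1)$. We simulate it from a Brownian motion with drift $y$, by Skorokhod embedding. Fix a large $a_0$, and consider a step with parameters $a,b$.

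If $|a|>a_0$ or $G'(a)=0$, toss a coin with mean $G(a)$. Otherwise put

$$\beta=\frac{1+G(a)}2,\qquad w=\frac{G'(a)\,b}{2\beta(1-\beta)}.$$

Observe the motion until its displacement leaves $(-\beta w,(1-\beta)w)$, and report the side. By the standard exit formulas, uniformly for $|y|\le H$, the upper exit has probability $\beta+y\beta(1-\beta)w+O(w^2)$. The mean exit time is

$$(1+o(1))\beta(1-\beta)w^2=(1+o(1))\varphi'(a)^2b^2\le(1+o(1))b^2.$$

For $|a|\le a_0$, the simulated sign thus has mean $G(a+by)+o(b)$.

Two signs with means $\sin\phi_1$ and $\sin\phi_2$ have Hellinger affinity $\cos((\phi_1-\phi_2)/2)\ge1-(\phi_1-\phi_2)^2/8$. In each step the true and simulated angles differ by at most $(\delta+o(1))b$, where $\delta=H\sup_{|z|>a_0-1}\varphi'(z)$. By backward induction, the affinity of the two transcripts is at least the minimum, over histories, of the product of the conditional affinities. It is therefore at least $1-(\delta+o(1))^2\Theta/8$.

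So the transcripts are at total variation distance $O(\delta\sqrt\Theta)+o(1)$. The simulation is a Brownian rule, and its risk exceeds that of the experiment by at most $O_{H,\Theta,\ell}(\delta)+o(1)$. By (A3), $\delta\to0$ as $a_0\to\infty$. ∎

Now consider any algorithm. Let $\theta_i$ be the $K$-th largest quality among the items other than $i$, so that $i\in T_K$ exactly when $r_i>\theta_i$. Let $\tau_i$ be the sum of $\varepsilon^2/(v_i+v_j)$ over all comparisons between $i$ and any opponent $j$. Whichever $t$ comparisons are made,

$$\sum_iv_i\tau_i=\varepsilon^2t. \tag{8}$$

**Lemma 4.2.** *Fix $H,\Theta,\lambda>0$, and let $\varepsilon\to0$ with $N\varepsilon\to\infty$. Uniformly over algorithms, including those that know the variances,*

$$\frac{\mathbb E\,\mathrm{Reg}}{N\varepsilon^2}+\frac\lambda{N\varepsilon}\,\mathbb E\!\!\sum_{i:\,|r_i-\theta_i|\le H\varepsilon}\!\!v_i\min(\tau_i,\Theta)\ \ge\ f(\theta)\,\mathbb E\frac{V_H(\lambda v)}{1+H/(\lambda v\Theta)}-o(1).$$

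*Proof.* Let $\theta_i'$ be the $(K-1)$-th largest quality among the items other than $i$. Then $r_{(K)}\in[\theta_i,\theta_i']$. Since $N\varepsilon\to\infty$, there is $\delta_N\to0$ such that the event

$$|\theta_i-\theta|\le\delta_N,\qquad \theta_i'-\theta_i\le\delta_N\varepsilon$$

has probability tending to one. This event depends only on the other qualities.

Condition on these qualities, within the event, and on all the variances. Then $y=(r_i-\theta_i)/\varepsilon$ has density $(f(\theta)+o(1))\varepsilon$ on $[-H,H]$. Misplacing $i$ costs at least $(|y|-\delta_N)\varepsilon$.

Comparisons not involving $i$ can now be generated by independent coins. A comparison of $i$ with $j$ has mean $G(a+by)$, with

$$a=\frac{\theta_i-r_j}{\sqrt{v_i+v_j}},\qquad b=\frac{\varepsilon}{\sqrt{v_i+v_j}}.$$

So the algorithm is an $\varepsilon$-experiment with clock $\tau_i$, whose guess is whether to select $i$. Apply Lemma 4.1 with $\ell=\lambda v_i$, and sum over $i$. ∎

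**Theorem 4.3.** *Assume (A1)–(A3), $t/N\to\infty$ and $t/N^2\to0$. Every algorithm making at most $t$ comparisons, even one that knows $t$, the model and all variances, satisfies*

$$\liminf_{N\to\infty}\frac{t^2}{N^3}\,\mathbb E\,\mathrm{Reg}\ge C^*.$$

*Proof.* Take $\varepsilon=N/t$. By (8), the second term in Lemma 4.2 is at most $\lambda$. Let $N$, then $\Theta$, then $H$ tend to infinity. By Lemma 3.1, the lower limit is at least $\Gamma\lambda^{2/3}-\lambda$. At $\lambda=(2\Gamma/3)^3$, this equals $\frac4{27}\Gamma^3$. ∎

Theorems 3.7 and 4.3 together prove (1).

### 4.2 Evaluation: Other Approaches and Larger Budgets

**Theorem 4.4.** *Assume (A1)–(A3). In (a) and (b), let $t/N\to\infty$ and $t/N^2\to0$.*

*(a) Global ranking. Suppose that $f$ is continuous near $\theta$, and fix a small $\eta>0$. An algorithm that is not told $K$ makes $t$ comparisons and outputs a ranking. The expected regret of its first $K$ items, averaged over $|K-\alpha N|\le\eta N$, is $\Omega(N^2/t)$.*

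*(b) Pivots. Suppose that the variances are equal. Suppose also that, on every execution, all but $o(t)$ comparisons involve a member of a set of $o(N^2/t)$ items, which may be chosen adaptively. Then $\mathbb E\,\mathrm{Reg}\ge(4-o(1))\,C^*N^3/t^2$.*

*(c) Larger budgets. If $t/N^2\to\infty$, every algorithm has $\mathbb E\,\mathrm{Reg}=\Omega(N/t)$. In particular, (1) does not extend to this range.*

*Proof.* (a) Take $\varepsilon=\sqrt{N/t}$, $H=1$ and $\Theta=1/\lambda$, with $\lambda$ small. Lemma 4.2 holds uniformly over the cutoffs in question, as one sees by passing to subsequences on which $K/N$ converges. By Lemma 3.1, its right side is at least $c\lambda^{2/3}-o(1)$.

Since $N\varepsilon\ge\sqrt N$, every item has at most $CN\varepsilon$ others within distance $\varepsilon$, except with probability $Ne^{-c\sqrt N}$. So each item appears in the sum for at most $CN\varepsilon$ cutoffs. The clocks do not depend on $K$, and (8) gives $\sum_iv_i\tau_i=N$. The average of the second term is therefore at most $C\lambda/\eta+o(1)$. For small $\lambda$, the average regret is $\Omega(N\varepsilon^2)=\Omega(N^2/t)$.

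(b) Take $\varepsilon=N/t$. The pivots contribute $o(N\varepsilon)$ to $\sum_iv_i\min(\tau_i,\Theta)$. All other items together receive at most $(\frac12+o(1))$ of the total (8). The proof of Theorem 4.3 now gives the bound $\sup_\lambda(\Gamma\lambda^{2/3}-\lambda/2)=4C^*$.

(c) Pair each wrongly excluded item $i$ with a wrongly included item $j$. Both $|r_i-\theta_i|$ and $|r_j-\theta_j|$ are at most $r_i-r_j$. Hence $\mathrm{Reg}\ge\frac12\sum_{i\text{ misplaced}}|r_i-\theta_i|$.

Take $\varepsilon=t^{-1/2}$, so that $\tau_i\le C$ always. Condition on the other qualities, with $\theta_i$ near $\theta$, as in Lemma 4.2. Lemma 4.1 with $H=1$ and $\Theta=1/\ell$ gives

$$\int_{-1}^1|y|e(y)\,dy\ge c\ell^{2/3}-C\ell-o(1).$$

For small fixed $\ell$ this is bounded away from zero. So $\mathbb E\,\mathrm{Reg}=\Omega(N\varepsilon^2)=\Omega(N/t)$. ∎

In terms of work, an expected regret of $\delta N$, with $N^{-2}\ll\delta\ll1$, takes asymptotically $\sqrt{C^*/\delta}$ comparisons per item. In the settings of Theorem 4.4, a global ranking needs $\Omega(1/\delta)$ per item as long as $t\ll N^2$, and pivot schemes need at least twice the optimum. These bounds support two design choices of [13]: focusing on the cutoff, and pairing undecided items with each other.

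## 5 CONCLUSION

Under (A1)–(A3), the best loss curve for selecting a fixed fraction of the items is an inverse square in the number of comparisons per item, throughout $N\ll t\ll N^2$. One online algorithm approaches this curve, including its constant, without knowing the model or the deadline.

The result is asymptotic and averages over random qualities. The precision needed for a given accuracy depends on the model, and we have not tuned the algorithm for small itemsets. It remains to determine the curve when $t$ is of order $N$ or $N^2$, and when $K=o(N)$.
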